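\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hth}{\widehat{\theta}_{AIPW}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}

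\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}

\title{Augmented probability weighting without sample splitting:\\ a cubic law and a sharp sparsity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With cross-fitting, the augmented inverse probability weighting estimator of a mean is efficient once the errors of its two nuisance estimators have product $o(n^{-1/2})$. Without cross-fitting, existing theory asks for more, such as sparsity $s\ll n^{1/2}$ of the outcome lasso. In this paper, we determine how much more is needed. For every mean-square consistent least squares learner with a convex penalty, we show that reusing the sample contributes one explicit bias term and nothing else to first order. No entropy or stability condition is imposed. For the lasso, and for kernel ridge regression with evenly spread leverage, this term is at most cubic in the learning rate, so the rate $o(n^{-1/6})$ suffices in place of $o(n^{-1/4})$. In particular, under the product condition, sparse eigenvalue conditions and a smooth noise density, the ordinary full-sample estimator based on a lasso with $p$ regressors is efficient if $s^3\log p=o(n^2)$. This condition is sharp, including the logarithm. Beyond it, the confidence interval can lose its coverage even when responses are missing completely at random with known probability.
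\end{abstract}

\section{Introduction}

Inference under nonresponse usually involves two fitted models, one for the outcome and one for the response probability. The augmented inverse probability weighting (AIPW) estimator \citep{RRZ1994} combines them so that their errors enter through a product. A slowly converging outcome learner can therefore be offset by an accurate response model. The proof of this trade-off relies on cross-fitting \citep{CCD2018}, which requires repeated fits on reduced samples and makes the answer depend on a random partition. It is natural to ask how much of the trade-off survives when each model is fitted once, on all the data.

The general answers available stop at the square-root barrier. Donsker conditions and their localized versions cover learners with rate $o(n^{-1/4})$; see \citet{FLM2021}, and \citet{CC2026} for a recent treatment of dependent data without cross-fitting. For lasso-type learners they require an outcome sparsity $s=o(n^{1/2})$, up to logarithms \citep{BCH2014,Farrell2015,Bloniarz2016,BCFH2017}. \citet{CSA2022} replaced entropy by leave-one-out stability of order $o(n^{-1/2})$. Since an observation typically moves its own lasso fit by about $s/n$, this leads to the same barrier. Larger sparsity has been reached by changing the estimator, through splitting, balancing or decorrelation \citep{BWZ2019,SMDW2023,WS2024}, and \citet{JBI2026} developed an Onsager correction for models fitted by gradient descent.

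Finer results are known for linear smoothers. The own-observation bias of series estimators was studied by \citet{NR2018} and \citet{CJM2019}, and \citet{RF2019} showed that double robustness reduces it for local polynomials. For least squares adjustment in experiments, \citet{LD2021} identified the bias as a leverage-weighted mean of residuals. These arguments use the linearity of the fit in the responses, which the lasso does not have.

Our starting point is the proposal of \citet{HMW2022}. They combine a sparse kernel ridge regression, of uniform rate $n^{-1/6}\log n$, with a group lasso response model, and they do not split the sample. Their proof treats the dependence between the outcome fit and the response indicators through the uniform rate alone. That step is not valid in general, as Section~\ref{sec:other} shows. It can be repaired in their setting, where the fit is consistent in the kernel norm and hence stays in a Donsker class. Their result nevertheless raises the question of whether a learner that really is as slow as $n^{-1/6}$ can be used without splitting.

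In this paper, we show that $1/6$ is the critical exponent for both kernel ridge regression and the lasso. First, for an arbitrary convex penalty, we prove that the effect of reusing the sample equals the average change that a nonrespondent would cause in its own fitted value by responding. Second, we show that this change nearly averages out for the two learners, leaving a term of third order. For the lasso this gives a central limit theorem whenever $s^3\log p=o(n^2)$, with no minimal signal, irrepresentable condition or Gaussian design. Third, we compute the bias exactly in an example and find that the condition cannot be weakened. To our knowledge, neither the validity of the unmodified estimator in this range nor its sharp threshold was known.

The remainder has four sections. Section~\ref{sec:method} defines the estimators, and Section~\ref{sec:theory} states their properties. Section~\ref{sec:examples} gives the examples that establish sharpness, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

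\section{Method}\label{sec:method}

Let $(\bx_i,y_i,\delta_i)$, $i\in[n]=\{1,\ldots,n\}$, be independent copies of $(\bX,Y,\delta)$, whose law may depend on $n$, and write
\[
Y=f^*(\bX)+\epsilon,\qquad \E(\epsilon\mid\bX)=0 .
\]
The response $y_i$ is observed only for $i\in\cI=\{i:\delta_i=1\}$, and $\cD$ denotes the observed data. We assume missing at random, so $\delta$ and $Y$ are independent given $\bX$, and we put $\pi^*(\bx)=\Pr(\delta=1\mid\bX=\bx)$. The target is $\theta^*=\E(Y)$. Given estimators $\hf$ and $\hpi$ computed from the whole sample, define
\[
\widehat y_i=\hf(\bx_i)+\frac{\delta_i\{y_i-\hf(\bx_i)\}}{\hpi(\bx_i)},\qquad
\hth=\frac1n\sum_{i=1}^n\widehat y_i,\qquad
\widehat\sigma^2=\frac1{n-1}\sum_{i=1}^n(\widehat y_i-\hth)^2 .
\]
Let $\widetilde y_i$ and $\widetilde\theta$ be the corresponding quantities with $(f^*,\pi^*)$ in place of $(\hf,\hpi)$. Then $\sigma_n^2=\mathrm{var}(\widetilde y_1)$ is the nonparametric efficiency bound \citep{Hahn1998}. Throughout, $\pi_i=\pi^*(\bx_i)$ and $g_i=\hf(\bx_i)-f^*(\bx_i)$. The norm $\|f\|_n^2=n^{-1}\sum_{i=1}^nf(\bx_i)^2$ runs over respondents and nonrespondents alike.

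\subsection{Estimation of $f^*(\bx)$ via convex penalized least squares}

Let $\mathcal F$ be a convex set of functions and $\mathrm{pen}$ a convex functional on it. Both may depend on $n$ and on $\bx_1,\ldots,\bx_n$. For $J\subset[n]$, let
\begin{equation}\label{eq:learner}
\hf_J\in\mathop{\rm argmin}_{f\in\mathcal F}\Big[\frac12\sum_{i\in J}\{y_i-f(\bx_i)\}^2+\mathrm{pen}(f)\Big],\qquad \hf=\hf_{\cI}.
\end{equation}
We assume that a minimizer exists. It may be selected by any measurable rule that uses only the covariates, $J$ and $\{y_i:i\in J\}$. This class includes the group lasso, sparse additive models, nuclear norm and total variation penalties, and shape-constrained regression. Two members receive special attention.

\emph{Kernel ridge regression} takes $\mathcal F$ to be a separable reproducing kernel Hilbert space $\mathcal H_K$ with measurable kernel $K$, and $\mathrm{pen}(f)=n\lambda\|f\|_K^2/2$.

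The \emph{lasso} takes $f(\bx)=\bz(\bx)^\top\bbeta$ for a dictionary $\bz=(z_0,z_1,\ldots,z_p)^\top$ with $z_0\equiv1$, and $\mathrm{pen}=n\lambda\sum_{j=1}^p|\beta_j|$, minimized over representations of $f$. The dictionary may consist of the covariates or of nonlinear functions of them. We write $\bz_i=\bz(\bx_i)$ and set $\hf_\emptyset=0$.

For a nonrespondent $i$, let $\iota_i=\hf_{\cI\cup\{i\}}(\bx_i)-\hf(\bx_i)$ be the change in its fitted value had it responded. The central quantity of this paper is
\begin{equation}\label{eq:B}
B_n=\frac1n\sum_{i\notin\cI}\E(\iota_i\mid\cD).
\end{equation}
The expectation is over the unobserved $y_i$. The quantity $B_n$ is used only in the analysis.

\subsection{Estimation of $\pi^*(\bx)$}

The estimator $\hpi$ may be any function of $\{(\bx_i,\delta_i):i\in[n]\}$. It need not solve a convex problem. For instance, a logistic lasso with sparsity $s_\pi$ has error of order $(s_\pi\log p/n)^{1/2}$ under the usual conditions. Direct algebra gives
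\begin{equation}\label{eq:decomp}
\hth-\widetilde\theta=T_n+\frac1n\sum_{i\in\cI}\Big\{\frac1{\hpi(\bx_i)}-\frac1{\pi_i}\Big\}(\epsilon_i-g_i),
\qquad T_n=\frac1n\sum_{i=1}^n\Big(1-\frac{\delta_i}{\pi_i}\Big)g_i .
\end{equation}
Because $\hpi$ does not use the responses, the second term is controlled by the product condition. The difficulty lies in $T_n$, where every $g_i$ depends on all the response indicators.

\begin{rem}
If $\hf$ is refitted after a variable selection step that returns a fixed set with probability tending to one, as in \citet{HMW2022}, the limit theorems below apply with the learner restricted to that set. An average treatment effect is handled by applying the expansions to each arm.
\end{rem}

\section{Theoretical Properties}\label{sec:theory}

In this section, we reduce $T_n$ to $B_n$, bound $B_n$, and derive the central limit theorem. Define
\[
r_n^2=\E\|\hf-f^*\|_n^2,\qquad d_n=\E\sum_{i\in\cI}\epsilon_i\hf(\bx_i).
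\]
Up to the noise variance, $d_n$ is the covariance degrees of freedom of the learner \citep{Efron2004}. For kernel ridge regression, define the maximal leverage and the approximation error by
\[
\cN_\lambda=1\vee\sup_{\bx}\sup_{f\neq0}\frac{f(\bx)^2}{\E f(\bX)^2+\lambda\|f\|_K^2},\qquad
\cR_\lambda=\min_{f\in\mathcal H_K}\big[\E\{f(\bX)-f^*(\bX)\}^2+\lambda\|f\|_K^2\big].
\]
For the lasso, put $\Sigma_J=n^{-1}\sum_{i\in J}\bz_i\bz_i^\top$ and $\bzeta_J=n^{-1}\sum_{i\in J}\bz_i\epsilon_i$. The letters $c$ and $C$ denote positive constants that depend only on the constants in the following assumptions.

\medskip
{\noindent\bf Assumption 1}: For a constant $\kappa\in(0,1)$, almost surely $\pi^*(\bX)\ge\kappa$, $\E(\epsilon^2\mid\bX)\ge\kappa$ and $\E\{\exp(\kappa\epsilon^2)\mid\bX\}\le2$. Moreover, $\E f^*(\bX)^8=O(1)$.

{\noindent\bf Assumption 2}: $\hpi$ takes values in $[\kappa/2,1]$, $\|\hpi-\pi^*\|_n=\op(1)$, and
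$\|\hpi-\pi^*\|_n\|\hf-f^*\|_n=\op(n^{-1/2})$.

{\noindent\bf Assumption 3}: $K$ and $\lambda>0$ are nonrandom, $\cR_\lambda\to0$, $\cN_\lambda\log n=o(n)$, and $\sup_{\bx}K(\bx,\bx)/\lambda$ is bounded by a fixed power of $n$.

{\noindent\bf Assumption 4}: $|z_j|\le1$ for all $j$, $p\ge n$, $s\ge1$, $s\log p=o(n)$, and $\lambda=c_\lambda(\log p/n)^{1/2}$ for a sufficiently large constant $c_\lambda$. There are a vector $\bbeta^*$ with at most $s$ nonzero entries, a constant $\phi\in(0,1)$ and integers $m$ with $m/s\to\infty$ such that the following event $\cE$ has probability $1-O(n^{-3})$:
\begin{gather*}
\|f^*-\bz^\top\bbeta^*\|_n\le\phi^{-1}\lambda\sqrt s,\\
\phi\|\bv\|_2^2\le\bv^\top\Sigma_{\cI}\bv\le\bv^\top\Sigma_{[n]}\bv\le\phi^{-1}\|\bv\|_2^2\quad\text{whenever }\|\bv\|_0\le m .
\end{gather*}

{\noindent\bf Assumption 5}: Given $\bX=\bx$, the noise has an absolutely continuous density $q_{\bx}$, and its Fisher information $\int(q_{\bx}')^2/q_{\bx}$ is bounded uniformly in $\bx$ and $n$.
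\medskip

Assumptions 1--2 are common to all learners, Assumption 3 is for kernel ridge regression, and Assumptions 4--5 are for the lasso. Assumption 2 is the product condition familiar from cross-fitting, stated in the empirical norm. Assumption 3 does not require $f^*\in\mathcal H_K$, so $\|\hf\|_K$ may diverge. Assumption 4 combines approximate sparsity with a sparse eigenvalue condition of the type used by \citet{BCH2014}. The eigenvalue part holds with probability $1-O(e^{-cn})$ if $\bz(\bX)$ is a sub-Gaussian vector whose second moment matrix has eigenvalues bounded away from zero. To see this, choose $m$ with $m\log p=o(n)$ and take a union bound over supports in the concentration inequality for sample covariance matrices \citep[Chapter 4]{Vershynin2018}. Nothing is assumed about the size of the nonzero coefficients. Assumption 5 allows skewed and heteroscedastic noise.

\begin{lemma}\label{lem:var}
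Suppose Assumption 1 holds. Then every learner (\ref{eq:learner}) with $r_n<\infty$ satisfies
\[
n\,\E(T_n+B_n)^2\le C(r_n+r_n^2).
\]
\end{lemma}

Lemma~\ref{lem:var} is nonasymptotic, and its constant does not depend on the dimension, the function class or the penalty. Its proof combines a Bernoulli analogue of the second-order Stein formula \citep{BZ2021} with the convexity argument of \citet{BE2002}. It adds observations instead of deleting them. As a result, only changes of the fit at training points appear, and convexity alone controls those.

\begin{theorem}\label{thm:general}
Suppose Assumptions 1--2 hold, and let $\hf$ be any learner (\ref{eq:learner}) with $r_n\to0$. Then
\[
\hth=\widetilde\theta-B_n+\op(n^{-1/2}),\qquad\text{and}\qquad \E|B_n|\le C(r_n^2+d_n/n).
\]
\end{theorem}

By Theorem~\ref{thm:general}, the full-sample estimator is asymptotically equivalent to the oracle if and only if $B_n=\op(n^{-1/2})$. When $d_n/n=O(r_n^2)$, the bound on $B_n$ is quadratic in the rate, which extends the $n^{-1/4}$ rule to all convex penalties. The next two theorems gain a further power.

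\begin{theorem}\label{thm:krr}
Suppose Assumptions 1 and 3 hold. Then kernel ridge regression satisfies
\[
r_n^2=O(\cR_\lambda+\cN_\lambda/n),\qquad B_n=\Op\Big(\frac{\cN_\lambda}{n}\,\|\hf-f^*\|_n\Big).
\]
In particular, $B_n=\Op\{(\cR_\lambda+\cN_\lambda/n)^{3/2}\}$.
\end{theorem}

For illustration, let $f^*$ be a bounded function of $k$ covariates with periodic Sobolev smoothness $\alpha$. Suppose their density on the torus is bounded above and below. Use the Sobolev kernel of order $a>\max(k/2,\alpha)$ on these covariates, with $\lambda=L^{-2a}$ and $L=n^{1/(2\alpha+k)}$. The Cauchy--Schwarz inequality in the Fourier basis gives $\cN_\lambda=O(L^k)$, and truncation at frequency $L$ gives $\cR_\lambda=O(L^{-2\alpha})$. Thus $B_n=\Op(n^{-3\alpha/(2\alpha+k)})$ is negligible for $\alpha>k/4$, which is half the smoothness of the Donsker condition.

The reason for Theorem~\ref{thm:krr} is that $\iota_i$ is linear in the new residual, so the noise averages out exactly. For the lasso, a new observation can change the active set in a way that depends on its own noise. We therefore count the coordinates that are close to entering or leaving the model. Let
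\[
\bpsi=\frac1n\sum_{i\in\cI}\bz_i(y_i-\bz_i^\top\widehat\bbeta),\qquad \bw=\widehat\bbeta+\bpsi,\qquad
M(u)=\#\big\{j\ge1:\big||w_j|-\lambda\big|\le u\big\},
\]
where $\widehat\bbeta$ is the lasso coefficient vector. A coordinate $j\ge1$ is active exactly when $|w_j|>\lambda$. Let $\cG=\{\|\bzeta_{\cI}\|_\infty\le\lambda/4\}$.

\begin{lemma}\label{lem:margin}
Suppose Assumptions 1, 4 and 5 hold. For all large $n$ and all $0<u\le\lambda/4$,
\[
\E\{M(u)\,\ind(\cE\cap\cG)\}\le Cus(n\log p)^{1/2}.
\]
\end{lemma}

One new observation moves $\bw$ by about $\sqrt s/n$ in each coordinate. By Lemma~\ref{lem:margin}, only about $s(s\log p/n)^{1/2}$ coordinates can then change status, and the same small set serves for all nonrespondents. Changes of the active set were counted for a different purpose by \citet{AZRM2024}, with Gaussian designs and $p$ proportional to $n$. Lemma~\ref{lem:margin} uses only the randomness of the noise.

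\begin{theorem}\label{thm:lasso}
Suppose Assumptions 1, 4 and 5 hold. Then the lasso satisfies $r_n\to0$, $\|\hf-f^*\|_n=\Op\{(s\log p/n)^{1/2}\}$, and
\[
B_n=\Op\Big\{\frac sn\Big(\frac{s\log p}{n}\Big)^{1/2}\Big\}.
\]
\end{theorem}

Combining Theorems~\ref{thm:general}--\ref{thm:lasso} yields the central limit theorem.

\begin{theorem}\label{thm:clt}
Suppose Assumptions 1--2 hold, together with one of the following conditions:
\begin{enumerate}
\item[(a)] $\hf$ is any learner (\ref{eq:learner}) with $r_n=o(n^{-1/4})$ and $d_n=o(n^{1/2})$;
\item[(b)] $\hf$ is kernel ridge regression, Assumption 3 holds, and $\cN_\lambda\|\hf-f^*\|_n=\op(n^{1/2})$;
\item[(c)] $\hf$ is the lasso, Assumptions 4--5 hold, and $s^3\log p=o(n^2)$.
\end{enumerate}
Then $\hth-\widetilde\theta=\op(n^{-1/2})$, $\widehat\sigma^2-\sigma_n^2=\op(1)$, and $\sqrt n(\hth-\theta^*)/\widehat\sigma\to{\rm N}(0,1)$ in distribution.
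\end{theorem}

When both models are fitted by the lasso, cross-fitting requires $ss_\pi\log^2p=o(n)$. By part (c), the only further rate condition needed without cross-fitting is $s^3\log p=o(n^2)$. The estimator, its variance estimator and the confidence interval are the ordinary ones.

\section{Analytical examples}\label{sec:examples}

In this section, we show that the rate conditions of Theorem~\ref{thm:clt} cannot be relaxed. In all examples $\hpi=\pi^*=1/2$, and $\epsilon$ is standard normal and independent of $\bX$. Hence Assumptions 2 and 5 hold, and any failure is caused by reusing the sample.

\subsection{The lasso and kernel ridge regression}

Let $p\ge n$, $s\to\infty$ and $s\log p=o(n)$. Let $\omega,\eta_1,\ldots,\eta_p$ be independent uniform signs, and define
\begin{equation}\label{eq:design}
X_j=\frac{\omega}{2\sqrt s}+\frac{\eta_j}{2}\ind(\omega=1)\quad(j\le s),\qquad X_j=\eta_j\quad(j>s),\qquad
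f^*(\bx)=\frac1{\sqrt s}\sum_{j\le s}x_j .
\end{equation}
The covariates are centred and bounded, and their covariance matrix has eigenvalues in $[1/8,1]$. The linear model is exactly correct, with $\theta^*=0$ and $\sigma_n^2=19/8$.

\begin{theorem}\label{thm:sharp}
In model (\ref{eq:design}), Assumption 1 holds, and so do the following statements.
\begin{enumerate}
\item[(a)] The lasso with $\bz(\bx)=(1,\bx^\top)^\top$ and $c_\lambda$ sufficiently large satisfies Assumption 4, and
\[
\sqrt n(\hth-\widetilde\theta)=-\Big\{\frac{8c_\lambda}{3}+\op(1)\Big\}\Big(\frac{s^3\log p}{n^2}\Big)^{1/2}+\op(1).
\]
\item[(b)] Kernel ridge regression with $K(\bx,\bx')=1+\sum_{j\le s}x_jx_j'$ and $\lambda=(s/n)^{1/2}$ satisfies Assumption 3, $\cN_\lambda/n=O(\lambda^2)$ and $\|\hf-f^*\|_n=\Op(\lambda)$, and
\[
\hth-\widetilde\theta=-\{8/3+\op(1)\}\lambda^3+\op(n^{-1/2}).
\]
\end{enumerate}
In both cases $\widehat\sigma^2\to19/8$ in probability.
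\end{theorem}

If $s^3\log p/n^2\to\ell<\infty$, part (a) gives the limit ${\rm N}(-8c_\lambda\sqrt\ell/3,\,19/8)$ for $\sqrt n(\hth-\theta^*)$. If the ratio diverges, the coverage of the usual interval tends to zero. Thus, for $p\ge n$, $s\to\infty$ and $s\log p=o(n)$, that interval is asymptotically valid for all models satisfying Assumptions 1, 2, 4 and 5 \emph{if and only if} $s^3\log p=o(n^2)$. In part (b), the interval is valid if and only if the rate $\lambda$ is $o(n^{-1/6})$.

The mechanism is simple. Shrinkage makes the fit too low in the group $\omega=1$ and too high in the other group. The residuals of the respondents should correct both errors. In the first group, however, the leverage is about $4s/n$, and the residuals are too small by that fraction.

\subsection{Other convex penalties}\label{sec:other}

The cubic bound does not follow from convexity alone. Let $X$ be uniform on $[0,1]$, and let $t\to0$ with $nt\to\infty$.

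First take $f^*=\ind(x\le t)$, let $\mathcal F$ consist of the functions that vanish on $(t,1]$, and let $\mathrm{pen}(f)=\sum_if(x_i)^2/2$. Then $\hf(x_i)=\delta_iy_i\ind(x_i\le t)/2$. Hence $r_n^2=3t/4$, $d_n/n=t/4$ and $T_n=-\{1/4+\op(1)\}t$. With concentrated leverage, a quadratic penalty therefore attains the bound in Theorem~\ref{thm:general} and fails at the rate $n^{-1/4}$.

Next take $f^*=0$, let $\mathcal F$ consist of the nonnegative functions, and let $\mathrm{pen}(f)=(t^{-1}-1)\sum_if(x_i)^2/2$. Then $\hf(x_i)=t\delta_i\max(y_i,0)$, so $d_n/n=t/4$ and $T_n=-\{(8\pi)^{-1/2}+\op(1)\}t$. Here the leverage is uniformly small, but the fit is not close to linear in the response. With $t=n^{-1/2}$ the bias is not negligible, although $\max_i|g_i|=\Op\{(\log n/n)^{1/2}\}$. Even a nearly parametric uniform rate therefore does not justify reusing the sample.

\section{Conclusion}\label{sec:conclusion}

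For convex penalized least squares, the first-order effect of omitting cross-fitting is the single term $B_n$. It is bounded by the risk plus the degrees of freedom per observation in general. It is of third order for the lasso and for kernel ridge regression with evenly spread leverage, and the sharp sparsity threshold for the lasso is $n^{2/3}/(\log p)^{1/3}$. The results are confined to squared loss and to tuning parameters chosen without the responses or their indicators. They do not cover a cross-validated lasso or least squares refitting after imperfect selection. Whether Theorem~\ref{thm:lasso} holds for discrete noise also remains open.

\appendix

\section{Two deterministic lemmas}

\begin{lemma}\label{lem:convex}
Let $j\notin J$, $\Delta=\hf_{J\cup\{j\}}-\hf_J$ and $e=y_j-\hf_J(\bx_j)$. Then
\begin{equation}\label{eq:convex}
\sum_{i\in J}\Delta(\bx_i)^2\le\Delta(\bx_j)\{e-\Delta(\bx_j)\}.
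\end{equation}
In particular, $\Delta(\bx_j)$ lies between $0$ and $e$. As a function of $y_j$, it is nondecreasing and $1$-Lipschitz.
\end{lemma}

\begin{proof}
Let $F_J$ be the objective in (\ref{eq:learner}). Since $F_J(f)-\frac12\sum_{i\in J}f(\bx_i)^2$ is convex,
\[
F_J(f)-F_J(\hf_J)\ge\frac12\sum_{i\in J}\{f(\bx_i)-\hf_J(\bx_i)\}^2\qquad(f\in\mathcal F).
\]
Apply this to $F_J$ at $\hf_{J\cup\{j\}}$ and to $F_{J\cup\{j\}}$ at $\hf_J$, and add. The result is
\[
\tfrac12e^2-\tfrac12\{e-\Delta(\bx_j)\}^2\ge\sum_{i\in J}\Delta(\bx_i)^2+\tfrac12\Delta(\bx_j)^2,
\]
which is (\ref{eq:convex}). The same argument applied to two values $y_j,y_j'$ shows that the difference $b$ of the two fitted values at $\bx_j$ satisfies $b^2\le b(y_j'-y_j)$. This gives the last assertion.
\end{proof}

For the lasso on a set $J$, define $\bpsi$ and $\bw$ as in Section~\ref{sec:theory} with $J$ in place of $\cI$. The optimality conditions are $\psi_0=0$ and $\psi_j\in\lambda\,\partial|\widehat\beta_j|$ for $j\ge1$. Hence $\psi_j$ is the projection of $w_j$ on $[-\lambda,\lambda]$ for $j\ge1$. If $\bDelta$ and $\bgamma$ are the differences of $\widehat\bbeta$ and of $\bpsi$ between any two lasso problems with the same $\lambda$, monotonicity of the subdifferential gives
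\begin{equation}\label{eq:mono}
\Delta_j\gamma_j\ge0\qquad(j=0,\ldots,p).
\end{equation}
The next lemma is standard \citep{ZH2008,BRT2009}. We prove it in the form needed here.

\begin{lemma}\label{lem:standard}
Under Assumption 4, the following holds on $\cE$ for all large $n$. For every $J\supset\cI$ and every noise vector with $\|\bzeta_J\|_\infty\le\lambda/2$, the lasso solution on $J$ is unique, and
\[
\|\hf_J-f^*\|_n\le C\lambda\sqrt s,\qquad \#\{j:|\psi_j|\ge3\lambda/4\}\le Cs .
\]
In particular, it has at most $Cs+1$ nonzero coefficients.
\end{lemma}

\begin{proof}
Let $\widehat\bbeta$ be any solution, $\bv=\widehat\bbeta-\bbeta^*$, $t^2=\bv^\top\Sigma_J\bv$ and $S=\mathrm{supp}(\bbeta^*)\cup\{0\}$. The optimality conditions give $\bpsi^\top\bv\ge\lambda\|\bv\|_1-2\lambda\|\bv_S\|_1$. Also,
\[
\bpsi=\bzeta_J+\frac1n\sum_{i\in J}\bz_i\{f^*(\bx_i)-\bz_i^\top\bbeta^*\}-\Sigma_J\bv .
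\]
Therefore
\begin{equation}\label{eq:basic}
t^2+\tfrac12\lambda\|\bv\|_1\le C\lambda\sqrt s\,(t+\|\bv\|_2).
\end{equation}
Split $\bv$ into blocks of $m$ coordinates in decreasing order of magnitude. The Euclidean norms of all blocks but the first sum to at most $m^{-1/2}\|\bv\|_1$. Since $\Sigma_\cI\preceq\Sigma_J\preceq\Sigma_{[n]}$, the triangle inequality gives
\[
\|\bv\|_2+\|\bz^\top\bv\|_n\le C(t+m^{-1/2}\|\bv\|_1).
\]
Insert this in (\ref{eq:basic}). As $s/m\to0$, we obtain $t^2+\lambda\|\bv\|_1/4\le C\lambda\sqrt s\,t$. Thus $t\le C\lambda\sqrt s$ and $\|\bv\|_1\le C\lambda s$, and the first bound follows.

If $T$ is a set of at most $m$ indices with $|\psi_j|\ge3\lambda/4$, then
\[
|T|\lambda^2/16\le\|(\bpsi-\bzeta_J)_T\|_2^2\le\phi^{-1}\|\hf_J-f^*\|_n^2\le C\lambda^2s .
\]
So $|T|\le Cs<m$, which proves the second bound. Finally, two solutions have the same fitted values on $J$ and differ in at most $m$ coordinates, so they coincide.
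\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Put $\xi_i=1-\delta_i/\pi_i$ and
\[
a_i=\hf_{\cI\cup\{i\}}(\bx_i)-f^*(\bx_i),\qquad b_i=\hf_{\cI\setminus\{i\}}(\bx_i)-f^*(\bx_i).
\]
Neither $a_i$ nor $b_i$ depends on $\delta_i$, and $b_i$ does not depend on $\epsilon_i$. Since $g_i=\delta_ia_i+(1-\delta_i)b_i$,
\begin{equation}\label{eq:ab}
\sum_i\E a_i^2\le nr_n^2/\kappa,\qquad \sum_i\E\{(1-\pi_i)b_i^2\}\le nr_n^2 .
\end{equation}
For $i\notin\cI$ we have $\xi_i=1$ and $\iota_i=a_i-b_i$, and $b_i$ is determined by $\cD$. Hence
\begin{equation}\label{eq:split}
n(T_n+B_n)=\sum_{i=1}^n\xi_ia_i-\sum_{i\notin\cI}\{a_i-\E(a_i\mid\cD)\}.
\end{equation}
Given $\cD$, the terms of the last sum are independent and centred, because each involves only its own unobserved response. By (\ref{eq:ab}), that sum has second moment at most $nr_n^2/\kappa$.

For the first sum, let $\E_\delta$ denote expectation given all $(\bx_i,y_i)$. Under it the $\delta_i$ are independent with means $\pi_i$. Let $D_ja$ be the value of $a$ at $\delta_j=1$ minus its value at $\delta_j=0$. Averaging $\xi_ja$ over $\delta_j$ gives $-(1-\pi_j)D_ja$. For $i\ne j$, the factor $\xi_ja_i$ is free of $\delta_i$ and the factor $\xi_ia_j$ is free of $\delta_j$. Consequently,
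\[
\E_\delta(\xi_ia_i\xi_ja_j)=(1-\pi_i)(1-\pi_j)\E_\delta(D_ja_i\,D_ia_j).
\]
Use $2D_ja_iD_ia_j\le(D_ja_i)^2+(D_ia_j)^2$ and $\E_\delta(D_ja_i)^2\le\kappa^{-1}\E_\delta\{\delta_i(D_ja_i)^2\}$ to obtain
\[
\E_\delta\Big(\sum_i\xi_ia_i\Big)^2\le\frac1\kappa\sum_i\E_\delta a_i^2+\frac1\kappa\sum_j(1-\pi_j)\,\E_\delta\sum_{i\in\cI\setminus\{j\}}(D_ja_i)^2 .
\]
For $i\in\cI\setminus\{j\}$ we have $D_ja_i=\hf_{\cI\cup\{j\}}(\bx_i)-\hf_{\cI\setminus\{j\}}(\bx_i)$. By (\ref{eq:convex}), the inner sum is at most
\[
(a_j-b_j)(\epsilon_j-a_j)\le|a_j\epsilon_j|-b_j\epsilon_j+b_j^2/4 .
\]
Now $\E\{(1-\pi_j)b_j\epsilon_j\}=0$, and $\sum_j\E|a_j\epsilon_j|\le Cnr_n$ by (\ref{eq:ab}) and the Cauchy--Schwarz inequality. Thus the first sum in (\ref{eq:split}) has second moment at most $Cn(r_n+r_n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider the second term of (\ref{eq:decomp}). Given the covariates and response indicators, the part involving $\epsilon_i$ is centred with variance at most $C\|\hpi-\pi^*\|_n^2/n$. The part involving $g_i$ is at most $C\|\hpi-\pi^*\|_n\|\hf-f^*\|_n$ in absolute value. Both are $\op(n^{-1/2})$, so Lemma~\ref{lem:var} gives the expansion.

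To bound $B_n$, condition on $\cD$ and fix $i\notin\cI$. By Lemma~\ref{lem:convex}, $\iota_i=\iota(\epsilon_i)$ for a nondecreasing $1$-Lipschitz function with $\iota(g_i)=0$. Put
\[
H(t)=\E\{\epsilon_i\ind(\epsilon_i>t)\}=-\E\{\epsilon_i\ind(\epsilon_i\le t)\}\ge0 .
\]
Fubini's theorem gives $\E(\epsilon_i\iota_i)=\int\iota'(t)H(t)\,dt\ge0$ and
\[
\E|\iota_i|=\int_{g_i}^\infty\iota'(t)\Pr(\epsilon_i>t)\,dt+\int_{-\infty}^{g_i}\iota'(t)\Pr(\epsilon_i\le t)\,dt .
\]
Assumption 1 and H\"older's inequality imply $H(0)=\E|\epsilon_i|/2\ge2c_0$ for a constant $c_0>0$. Since $|H(t)-H(0)|\le|t|$, we have $H(t)\ge c_0$ for $|t|\le c_0$. Moreover, $H(t)\ge c_0\Pr(\epsilon_i>t)$ for $t>c_0$, and $H(t)\ge c_0\Pr(\epsilon_i\le t)$ for $t<-c_0$. Hence $\E|\iota_i|\le\E(\epsilon_i\iota_i)/c_0$ if $|g_i|\le c_0$. Otherwise, $\E|\iota_i|\le\E|\epsilon_i|+|g_i|\le Cg_i^2$.

Let $\chi_i\ge0$ be the average of $\epsilon_ia_i$ over $\epsilon_i$ alone. It does not depend on $\delta_i$, and it equals $\E(\epsilon_i\iota_i\mid\cD)$ for $i\notin\cI$. Unconditionally, we have shown that $\E|B_n|\le Cr_n^2+Cn^{-1}\sum_i\E\chi_i$. The proof is completed by $d_n=\sum_i\E(\pi_i\chi_i)\ge\kappa\sum_i\E\chi_i$.
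\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:krr}]
In this proof, let $K_i=K(\bx_i,\cdot)$, $\Sigma=\E(K_1\otimes K_1)$ and $\Sigma_J=n^{-1}\sum_{i\in J}K_i\otimes K_i$. We use the following consequence of the Bernstein inequality with intrinsic dimension \citep{Tropp2015,Minsker2017}. Let $W_i$ be independent and identically distributed positive operators with $\mathrm{tr}\,W_i\le N$ and $\E W_i\preceq I$, where $N\ge1$. Then, for each fixed $t\in(0,1)$,
\[
\Pr\Big(\Big\|\frac1n\sum_iW_i-\E W_1\Big\|>t\Big)\le C_tN\exp(-c_tn/N).
\]
Apply it with $t=\kappa/2$ and $N=\cN_\lambda$ to $W_i=(\Sigma+\lambda)^{-1/2}(K_i\otimes K_i)(\Sigma+\lambda)^{-1/2}$ and to $\delta_iW_i$. Outside an event whose probability is smaller than every power of $1/n$,
\begin{equation}\label{eq:op}
\tfrac\kappa2(\Sigma+\lambda)\preceq\Sigma_\cI+\lambda\preceq\Sigma_{[n]}+\lambda\preceq2(\Sigma+\lambda).
\end{equation}
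Under (\ref{eq:op}), $G_i=n^{-1}\langle K_i,(\Sigma_\cI+\lambda)^{-1}K_i\rangle_K\le C\cN_\lambda/n$ for every $i$. For $i\notin\cI$, the Sherman--Morrison formula gives $\iota_i=h_i(\epsilon_i-g_i)$ with $h_i=G_i/(1+G_i)$. Therefore
\begin{equation}\label{eq:Bkrr}
B_n=-\frac1n\sum_{i\notin\cI}h_ig_i,
\end{equation}
which proves the bound on $B_n$.

For the risk, let $f_\lambda$ attain $\cR_\lambda$. Then
\[
(\Sigma_\cI+\lambda)(\hf-f_\lambda)=\frac1n\sum_{i\in\cI}K_i\epsilon_i+\frac1n\sum_{i\in\cI}K_i(f^*-f_\lambda)(\bx_i)-\lambda f_\lambda .
\]
Multiply by $(\Sigma_\cI+\lambda)^{-1/2}$. Given the covariates and indicators, the first term on the right has mean squared norm at most $Cn^{-1}\sum_{i\in\cI}G_i$. The other two have norms at most $\|f^*-f_\lambda\|_n$ and $\lambda^{1/2}\|f_\lambda\|_K$. Under (\ref{eq:op}), the left side has norm at least $c\|\hf-f_\lambda\|_n$. So the event (\ref{eq:op}) contributes $O(\cR_\lambda+\cN_\lambda/n)$ to $r_n^2$. Comparison with $f=0$ always gives $\lambda\|\hf\|_K^2\le n^{-1}\sum_iy_i^2$. Thus $\E\|\hf-f^*\|_n^4$ grows at most polynomially, and the complementary event contributes $o(1/n)$.
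\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Condition on covariates and indicators for which $\cE$ holds, and let $\cG^+=\{\|\bzeta_\cI\|_\infty\le\lambda/2\}$. Fix $j\ge1$ and consider a line of noise vectors $\epsilon_i(t)=\epsilon_i^\circ+tz_{ij}$, $i\in\cI$. Its direction is nonzero by the definition of $\cE$.

We first show that $w_j$ increases with slope at least $\phi$ on the part of the line in $\cG^+$. Take two such points whose parameters differ by $b>0$. Let $\bDelta$ and $\bgamma$ be the corresponding differences of $\widehat\bbeta$ and $\bpsi$, and let $\boldsymbol e_j$ be the $j$th unit vector. Then $\bgamma=\Sigma_\cI(b\boldsymbol e_j-\bDelta)$, and $b\boldsymbol e_j-\bDelta$ has at most $m$ nonzero entries by Lemma~\ref{lem:standard}. By (\ref{eq:mono}),
\[
\phi(b-\Delta_j)^2\le(b\boldsymbol e_j-\bDelta)^\top\bgamma\le(b-\Delta_j)\gamma_j .
\]
If $\Delta_j\ge b$, then $\gamma_j\ge0$ by (\ref{eq:mono}). If $\Delta_j<b$, then $\gamma_j\ge\phi(b-\Delta_j)>0$, and so $\Delta_j\ge0$. In both cases $\Delta_j+\gamma_j\ge\phi b$, as claimed.

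It follows that the set $T=\{t:\epsilon(t)\in\cG,\ |w_j(t)-\lambda|\le u\}$ has diameter at most $2u/\phi$. The entries of $\Sigma_\cI$ are bounded by one, so changing $t$ by at most $\lambda/4$ changes each entry of $\bzeta_\cI$ by at most $\lambda/4$. Hence, for every $t_0\in T$,
\[
[t_0,t_0+\lambda/4]\subset T^+=\{t:\epsilon(t)\in\cG^+,\ \psi_j(t)\ge3\lambda/4\}.
\]
Let $q(t)=\prod_{i\in\cI}q_{\bx_i}\{\epsilon_i(t)\}$ be the joint noise density along the line. It is locally absolutely continuous, and almost everywhere
\[
q'=qS_j,\qquad S_j=\sum_{i\in\cI}z_{ij}\,\frac{q'_{\bx_i}(\epsilon_i)}{q_{\bx_i}(\epsilon_i)},
\]
with the convention $0/0=0$. The value of $q$ at a point of an interval is at most its mean plus its total variation there. Thus $q(t_0)\le\int_{T^+}(4/\lambda+|S_j|)q\,dt$ for $t_0\in T$, and
\[
\int_Tq\,dt\le\frac{2u}{\phi}\int_{T^+}\Big(\frac4\lambda+|S_j|\Big)q\,dt .
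\]
Integrate this inequality over all parallel lines. Repeat the argument at the threshold $-\lambda$ with the intervals $[t_0-\lambda/4,t_0]$, and sum over $j$. By Lemma~\ref{lem:standard},
\begin{align*}
\E\{M(u)\ind(\cG)\}&\le\frac{2u}\phi\,\E\Big[\Big(\frac4\lambda+\max_j|S_j|\Big)\#\{j:|\psi_j|\ge3\lambda/4\}\,\ind(\cG^+)\Big]\\
&\le Cus\big(\lambda^{-1}+\E\max_j|S_j|\big).
\end{align*}
The ratios $q'_{\bx_i}(\epsilon_i)/q_{\bx_i}(\epsilon_i)$ are independent and centred with bounded variances, and $|z_{ij}|\le1$. Symmetrization and the maximal inequality for Rademacher sums give $\E\max_j|S_j|\le C(n\log p)^{1/2}$. Since $\lambda^{-1}\le Cn^{1/2}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Write $\mu=\lambda\sqrt s$, which tends to zero.

\emph{Step 1: the risk.} A sub-Gaussian union bound gives $\Pr(\cG^c)=O(n^{-3})$ for large $c_\lambda$. On $\cE\cap\cG$, Lemma~\ref{lem:standard} gives $\|\hf-f^*\|_n\le C\mu$. In general, put $V=n^{-1}\sum_iy_i^2$. Comparison with $\bbeta=0$ gives $\sum_{j\ge1}|\widehat\beta_j|\le V/(2\lambda)$, and $\psi_0=0$ gives $|\widehat\beta_0|\le\max_i|y_i|+V/(2\lambda)$. So $\|\hf\|_\infty\le C\sqrt n(1+V)$ and $\E\|\hf-f^*\|_n^4\le Cn^2$. By the Cauchy--Schwarz inequality, $r_n^2\le C\mu^2+Cn^{-1/2}\to0$. From now on we work on $\cE\cap\cG$, which is determined by $\cD$.

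\emph{Step 2: adding one observation.} Fix $i\notin\cI$ and suppose $|\epsilon_i|\le n\lambda/4$. Then Lemma~\ref{lem:standard} applies to $\cI\cup\{i\}$. Let $\bDelta$ and $\bgamma$ be the changes in $\widehat\bbeta$ and $\bpsi$ caused by adding $i$. Put $e_i=\epsilon_i-g_i$, $\tau=e_i-\iota_i$ and $Q=n\bDelta^\top\Sigma_\cI\bDelta$. We have $\iota_i=\bz_i^\top\bDelta$, and $|\tau|\le|e_i|$ by Lemma~\ref{lem:convex}. The definition of $\bpsi$ and (\ref{eq:mono}) give
\begin{equation}\label{eq:kkt}
n\bgamma=\tau\bz_i-n\Sigma_\cI\bDelta,\qquad Q\le\tau\iota_i .
\end{equation}
As $\bDelta$ has $O(s)$ nonzero entries, $\|\bDelta\|_2^2\le CQ/n$ and $\iota_i^2\le CsQ/n$. With (\ref{eq:kkt}), this yields $Q\le C\tau^2s/n$. Also $\|\Sigma_\cI\bDelta\|_\infty\le(Q/n)^{1/2}$. Hence, for a constant $C_1$,
\begin{equation}\label{eq:move}
|\iota_i|\le C|e_i|s/n,\qquad \|\bDelta+\bgamma\|_\infty\le C_1|e_i|\sqrt s/n .
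\end{equation}
The second inequality bounds the change in $\bw$.

\emph{Step 3: comparison with two least squares leverages.} For a set $A$ of at most $m$ coordinates, define
\[
G_i(A)=\sup\big\{(\bz_i^\top\bv)^2:\ \mathrm{supp}(\bv)\subset A,\ n\bv^\top\Sigma_\cI\bv\le1\big\}.
\]
This is increasing in $A$ and at most $|A|/(n\phi)$. Let $\cA=\{0\}\cup\{j\ge1:|w_j|>\lambda\}$ and $h_i=G_i(\cA)/\{1+G_i(\cA)\}$, so that $h_i\le Cs/n$. For integers $k\ge1$, put $u_k=C_1k\sqrt s/n$, and let $k_*$ be the largest $k$ with $u_k\le\lambda/4$. Since $n\lambda/\sqrt s=n\lambda^2/\mu$, we have $k_*\ge c/\mu$. For $k\le k_*$, define
\[
\cA_k^-=\{0\}\cup\{j\ge1:|w_j|>\lambda+u_k\},\qquad \cA_k^+=\{0\}\cup\{j\ge1:|w_j|\ge\lambda-u_k\}.
\]
These sets are determined by $\cD$ and do not depend on $i$. They satisfy $\cA_k^-\subset\cA\subset\cA_k^+$, $|\cA_k^+|\le Cs$ and $|\cA_k^+\setminus\cA_k^-|=M(u_k)$.

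Suppose in addition that $|e_i|\le k\le k_*$. By (\ref{eq:move}), $\bgamma$ vanishes on $\cA_k^-$, and $\bDelta$ vanishes outside $\cA_k^+$. For $\bv$ supported on $\cA_k^-$, (\ref{eq:kkt}) then gives $\tau\bz_i^\top\bv=n\bv^\top\Sigma_\cI\bDelta$. The Cauchy--Schwarz inequality yields $\tau^2G_i(\cA_k^-)\le Q\le\tau\iota_i$. On the other hand, $\iota_i^2\le G_i(\cA_k^+)Q\le G_i(\cA_k^+)\tau\iota_i$. Therefore $\iota_i=G\tau$ for some $G$ between $G_i(\cA_k^-)$ and $G_i(\cA_k^+)$. Equivalently, $\iota_i=e_iG/(1+G)$, and so
\begin{equation}\label{eq:sandwich}
|\iota_i-h_ie_i|\le k\{G_i(\cA_k^+)-G_i(\cA_k^-)\}.
\end{equation}

Next, take a basis of the vectors supported on $\cA_k^-$ that is orthonormal for the inner product given by $n\Sigma_\cI$. Extend it by $\bv_1,\ldots,\bv_{M(u_k)}$ to such a basis for $\cA_k^+$. The difference in (\ref{eq:sandwich}) equals $\sum_l(\bz_i^\top\bv_l)^2$. Hence
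\begin{equation}\label{eq:trace}
\sum_{i=1}^n\{G_i(\cA_k^+)-G_i(\cA_k^-)\}=\sum_ln\bv_l^\top\Sigma_{[n]}\bv_l\le\phi^{-2}M(u_k).
\end{equation}

\emph{Step 4: averaging over the missing responses.} We have $\E(h_ie_i\mid\cD)=-h_ig_i$ for $i\notin\cI$. To bound $n^{-1}\sum_{i\notin\cI}\E(|\iota_i-h_ie_i|\mid\cD)$, we distinguish four cases, each excluding the earlier ones.
\begin{enumerate}
\item[(i)] If $|\epsilon_i|>n\lambda/4$, use $|\iota_i-h_ie_i|\le|e_i|$. The contribution is at most $Ce^{-cn}$, which is $O(s\mu^2/n)$.
\item[(ii)] If $|g_i|>1$, use $|\iota_i-h_ie_i|\le C|e_i|s/n$ and $\E(|e_i|\mid\cD)\le Cg_i^2$. The contribution is at most $Cs\mu^2/n$.
\item[(iii)] If $|e_i|>k_*$, use $|\iota_i-h_ie_i|\le C|e_i|s/n$ and $\E\{|e_i|\ind(|e_i|>k_*)\mid\cD\}\le C/k_*^2$. The contribution is again at most $Cs\mu^2/n$.
\item[(iv)] If $k-1<|e_i|\le k$ for some $k\le k_*$, use (\ref{eq:sandwich}) and (\ref{eq:trace}). Since $|g_i|\le1$, this event has conditional probability at most $Ce^{-ck^2}$.
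\end{enumerate}
Together these give
\begin{equation}\label{eq:Blasso}
\Big|B_n+\frac1n\sum_{i\notin\cI}h_ig_i\Big|\le\frac{Cs\mu^2}{n}+\frac Cn\sum_{k=1}^{k_*}ke^{-ck^2}M(u_k).
\end{equation}
By Lemma~\ref{lem:margin}, $\E\{M(u_k)\ind(\cE\cap\cG)\}\le Cks\mu$. So the right side of (\ref{eq:Blasso}) is $\Op(s\mu/n)$. Finally, $|n^{-1}\sum_{i\notin\cI}h_ig_i|\le Cs\mu/n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
In each case, Theorems~\ref{thm:general}--\ref{thm:lasso} give $r_n\to0$ and $B_n=\op(n^{-1/2})$. Hence $\hth-\widetilde\theta=\op(n^{-1/2})$. The $\widetilde y_i$ are independent and identically distributed, with mean $\theta^*$, variance $\sigma_n^2\ge\kappa$ and bounded fourth moments. Lyapunov's theorem therefore applies to $\widetilde\theta$, and their sample variance is $\sigma_n^2+\op(1)$. As in (\ref{eq:decomp}),
\[
|\widehat y_i-\widetilde y_i|\le C|g_i|+C|\hpi(\bx_i)-\pi_i|\,|\epsilon_i| .
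\]
Conditioning on the covariates and indicators for the last term, we get $n^{-1}\sum_i(\widehat y_i-\widetilde y_i)^2=\op(1)$. Thus $\widehat\sigma^2-\sigma_n^2=\op(1)$, and Slutsky's theorem finishes the proof. The argument for $\widehat\sigma^2$ uses only Assumptions 1--2 and $r_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The vector $(1,\bX^\top)^\top$ is sub-Gaussian with an absolute constant, and its second moment matrix has eigenvalues in $[1/8,1]$. So Assumptions 1 and 4 hold. In the rest of the proof, $\bz_i$, $\bzeta=\bzeta_\cI$, $\widehat\Sigma=\Sigma_\cI$ and $\bbeta^*=s^{-1/2}(0,1,\ldots,1)^\top$ are restricted to the coordinates $0,\ldots,s$. We have
\[
\Gamma=\E\widehat\Sigma=\frac12\,\mathrm{diag}\Big(1,\ \frac18I_s+\frac1{4s}\boldsymbol 1\boldsymbol 1^\top\Big),\qquad \Gamma\bbeta^*=\frac3{16}\bbeta^* .
\]
Since $s=o(n)$, $\|\widehat\Sigma-\Gamma\|=\op(1)$ in operator norm. In part (b), $\cN_\lambda\le8(s+1)$ and $\cR_\lambda\le\lambda$, so Assumption 3 holds. In both parts $r_n\to0$, and hence $\widehat\sigma^2\to19/8$ in probability.

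Let $(\mu,\Lambda)=(\lambda\sqrt s,\widehat\Sigma)$ in part (a) and $(\mu,\Lambda)=(\lambda,\widehat\Sigma+\lambda I)$ in part (b). Then $\mu\to0$ and $\|\Lambda-\Gamma\|=\op(1)$. Define
\begin{equation}\label{eq:oracle}
\bbeta^\circ=\bbeta^*+\Lambda^{-1}(\bzeta-\mu\bbeta^*),
\end{equation}
which satisfies $\|\bbeta^\circ-\bbeta^*\|_2=\Op(\mu)$. In part (b) this is the ridge solution, so $\|\hf-f^*\|_n=\Op(\lambda)$.

\emph{Step 1: in part (a), $\bbeta^\circ$ is the lasso solution with probability tending to one.} For $1\le j\le s$, block inversion gives
\[
(\widehat\Sigma^{-1}\bbeta^*)_j=(\widehat\Sigma^{-1})_{jj}\Big(s^{-1/2}-\frac1n\sum_{i\in\cI}x_{ij}t_{ij}\Big),\qquad
t_{ij}=\bz_{i,-j}^\top(\widehat\Sigma_{-j,-j})^{-1}\bbeta^*_{-j}.
\]
Neither $t_{ij}$ nor $\widehat\Sigma_{-j,-j}$ involves $\eta_{1j},\ldots,\eta_{nj}$. When $\widehat\Sigma_{-j,-j}\succeq\phi I$, we have $n^{-1}\sum_{i\in\cI}t_{ij}^2\le1/\phi$. The part $\omega_i/(2\sqrt s)$ of $x_{ij}$ then contributes at most $Cs^{-1/2}$ to the average. By Hoeffding's inequality, the part involving $\eta_{ij}$ contributes $\Op\{(\log n/n)^{1/2}\}=\op(s^{-1/2})$, uniformly in $j$. Given the design, $\widehat\Sigma^{-1}\bzeta$ is normal with covariance $\widehat\Sigma^{-1}/n$, so its largest entry is also $\op(s^{-1/2})$. Therefore $\beta_j^\circ=s^{-1/2}\{1+\op(1)\}$ uniformly in $1\le j\le s$. Since $\lambda=o(s^{-1/2})$, these coefficients all exceed $\lambda$ with probability tending to one.

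By (\ref{eq:oracle}), the vector $\bpsi$ computed at $\bbeta^\circ$ equals $\lambda(0,1,\ldots,1)^\top$ on the coordinates $0,\ldots,s$. The residual sum of squares divided by $n$ tends to $1/2$ in probability, and the residuals are independent of the columns $j>s$. By Hoeffding's inequality, $\max_{j>s}|\psi_j|\le2(\log p/n)^{1/2}\le\lambda/2$ with probability tending to one. On these events, $\bbeta^\circ$ padded with zeros satisfies the optimality conditions, $\cA=\{0,\ldots,s\}$, and $M(\lambda/4)=0$.

\emph{Step 2: evaluation of $B_n$.} In both parts, $h_i=G_i/(1+G_i)$ with $G_i=\bz_i^\top\Lambda^{-1}\bz_i/n$. Put $\bv=n^{-1}\sum_{i\notin\cI}h_i\bz_i$. By (\ref{eq:Blasso}) with $M(\lambda/4)=0$ in part (a), and by (\ref{eq:Bkrr}) in part (b),
\begin{equation}\label{eq:Bexample}
B_n=\mu\,\bv^\top\Lambda^{-1}\bbeta^*-\bv^\top\Lambda^{-1}\bzeta+\op(\mu s/n).
\end{equation}
Since $\max_ih_i=\Op(s/n)$ and $\|n^{-1}\sum_i\bz_i\bz_i^\top\|=\Op(1)$, we have $\|\bv\|_2=\Op(s/n)$. Given the design, the second term of (\ref{eq:Bexample}) is centred with variance $\Op(s^2/n^3)$, so it is $\op(n^{-1/2})$. Also $\|\Lambda^{-1}\bbeta^*-\frac{16}3\bbeta^*\|_2=\op(1)$.

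It remains to compute $\bv^\top\bbeta^*=n^{-1}\sum_{i\notin\cI}h_if^*(\bx_i)$. Direct calculation gives
\[
\bz_i^\top\Gamma^{-1}\bz_i=2+16\sum_{j\le s}x_{ij}^2-\frac{32}3f^*(\bx_i)^2=4s\,\ind(\omega_i=1)+R_i,\qquad \E R_i^2\le C .
\]
As $s\to\infty$ and $s/n\to0$, it follows that $n^{-1}\sum_i\{nh_i/(4s)-\ind(\omega_i=1)\}^2=\op(1)$. Moreover, $\E\{(1-\delta)\ind(\omega=1)f^*(\bX)\}=1/8$. Hence $\bv^\top\bbeta^*=\{1/2+\op(1)\}s/n$, and
\[
B_n=\{8/3+\op(1)\}\mu s/n+\op(n^{-1/2}).
\]
Both expansions now follow from Theorem~\ref{thm:general}.
\end{proof}

\end{document}
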